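# DEGREE BOUNDS FOR POLYNOMIAL MULTIPLIERS IN STABLE LAGRANGE DUALITIES FOR ROBUST CONICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust conical programs that satisfy the Slater condition, whose constraint is ordered by a proper cone in $\mathbb R^m$, $m\ge3$, and depends affinely on a parameter in a finite-dimensional compact convex set. The Lagrange dual of Fang, Li and Yao may then have a gap, and we ask what degree is needed to close it when the multiplier is a polynomial in the parameter. Degree $3m-1$ gives the stable strong duality, whatever the numbers of variables and parameters. Degree $3m-2$ does so if $m$ is even or the uncertainty set is a polytope, while degree $3m-3$ leaves an infinite gap in a robust linear program over a polygon. For problems whose Lagrangians are bounded below, the least degree that guarantees a stable zero gap is only $\sqrt{24m}+O(1)$, and it is exactly $r-1$ for the cone of positive semidefinite matrices of order $r$.

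*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C46.

*Key words and phrases.* Stable Lagrange duality, robust conical programming, polynomial multiplier, degree lower bound.

## 1. Introduction

Let $C$ be a convex subset of a real locally convex Hausdorff space $X$, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $Y=\mathbb R^m$ be ordered by a proper cone $S$ (closed, convex, pointed and with nonempty interior) with dual cone $S^\oplus$. Given $S$-convex mappings $g_u:X\to Y$, $u\in\mathcal U$, consider the robust conical program

$$(RP)\qquad \inf\{f(x):\ x\in C,\ g_u(x)\in-S\ \text{ for all }u\in\mathcal U\}$$

and its Lagrange dual

$$(RLD)\qquad \sup_{\lambda\in S^\oplus}\ \inf_{x\in C}\ \sup_{u\in\mathcal U}\{f(x)+\langle\lambda,g_u(x)\rangle\}.$$

Interchanging the last two operations gives the optimistic dual. Beck and Ben-Tal [1] showed that it is exact for constraint-wise concave uncertainty under a Slater condition, and qualifications for strong duality were given in [9, 13]. Fang, Li and Yao [6] introduced the condition

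$$(CQ)\qquad (f+\delta_A)^*=(f+\delta_C)^*\,\Box\,g^\Diamond,\qquad\text{where }\ g^\Diamond:=\inf_{\lambda\in S^\oplus,\,u\in\mathcal U}(\lambda g_u)^*$$

and $A$ is the feasible set of $(RP)$. By [6, Theorem 4.2], it ensures that both duals have no gap under every linear perturbation of $f$, and under additional hypotheses on the conjugates it is also necessary. Further characterizations appear in [2, 3].

Thus there is little room to weaken $(CQ)$. Yet it fails in very simple problems, because $(RLD)$ uses one multiplier for all scenarios. For instance, take
$$X=C=\mathbb R^2,\quad S=\mathbb R^2_+,\quad \mathcal U=[0,1],\quad f(x)=-x_1-x_2,\quad g_u(x)=(x_1+u,\ x_2+1-u).$$
The optimal values are $v(RP)=2$ and $v(RLD)=1$. The gap disappears if $\lambda$ is replaced by $(2u,2-2u)$. This suggests the problems

$$(RLD_d)\qquad \sup_{\Lambda\in\mathcal P_d}\ \inf_{x\in C}\ \sup_{u\in\mathcal U}\{f(x)+\langle\Lambda(u),g_u(x)\rangle\},$$

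where $\mathcal P_d$ is the set of polynomial mappings $\Lambda$ of degree at most $d$ with $\Lambda(\mathcal U)\subseteq S^\oplus$. Here $(RLD_0)=(RLD)$.

Our aim is to find how large $d$ must be for the stable duality of [6] to hold without $(CQ)$. We assume that $m\ge3$, that $\mathcal U\subseteq\mathbb R^q$ is compact and convex, that $g_u(x)$ is affine in $u$, and that the Slater condition holds. The following bounds depend neither on $X$ nor on $q$.

- Degree $3m-1$ gives the stable strong duality. So does degree $3m-2$ if $m$ is even or all faces of $\mathcal U$ are exposed. Degree $3m-3$ can leave an infinite gap, with $S$ polyhedral and $\mathcal U$ a regular polygon (Theorem 4.1).
- If all Lagrangians are bounded below, as in the best approximation problem that closes [6], the least degree that guarantees a stable zero gap for all $S$ and $\mathcal U$ is $\sqrt{24m}+O(1)$ (Theorem 4.3). Attainment can still require degree $3m-2$ (Corollary 4.4).
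- Under the same boundedness assumption, the least degree that guarantees a stable zero gap for linear matrix inequalities of order $r\ge2$ is exactly $r-1$ (Theorem 4.6).

Multipliers that depend on the parameter are familiar from other constructions, such as dual decision rules [10], polynomial densities for a fixed reference measure [11], and the asymptotically exact sum-of-squares relaxations of robust semidefinite programs [17]. Recently, Leclère [12] characterized the exactness of affine recourse through tensor products of cones, and the cone $K$ of Section 3 is a minimal tensor product of this kind. These works do not treat $(RLD_d)$, and we know of no earlier degree bounds for it. Carathéodory's theorem and elementary interpolation give a bound that grows with $q$.

Section 2 fixes the assumptions and recalls three classical results. Section 3 reduces the dualities to two conditions on the pair $(S,\mathcal U)$ and develops tools for testing them. The upper and lower bounds are proved in Section 4.

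## 2. Notations and preliminary results

Throughout, $X$, $C$, $f$, $S$ and $g_u$ are as in Section 1, $A\cap\operatorname{dom}f\ne\emptyset$, the set $\mathcal U\subseteq\mathbb R^q$ is compact and convex, and $u\mapsto g_u(x)$ is affine for each $x$. Passing to the affine hull and leaving aside the classical case of a singleton, we assume that $q\ge1$ and $\operatorname{int}\mathcal U\ne\emptyset$. No semicontinuity in $x$ is required. We fix $e\in\operatorname{int}S$, so that $B:=\{\lambda\in S^\oplus:\langle\lambda,e\rangle=1\}$ is a compact convex base of $S^\oplus$.

For $p\in X^*$, the problems $(RP)_p$ and $(RLD_d)_p$ are obtained by replacing $f$ with $f-p$. Clearly $v((RLD_d)_p)\le v((RP)_p)$. The *stable Lagrange duality of degree $d$* holds if equality occurs for every $p$. It is called *strong* if, in addition, the supremum over $\mathcal P_d$ is attained for every $p$. We use two hypotheses.

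**(SC)** There is $x_0\in C\cap\operatorname{dom}f$ with $g_u(x_0)\in-\operatorname{int}S$ for all $u\in\mathcal U$.

**(BL)** The function $f-p+\sum_j\langle\lambda_j,g_{u_j}(\cdot)\rangle$ is bounded below on $C$ for each $p\in X^*$ and each finite family of pairs $(\lambda_j,u_j)\in S^\oplus\times\mathcal U$.

Condition (BL) holds if $X=\mathbb R^n$ and $C$ is bounded. It also holds if $X$ is normed, $f=\frac12\|\cdot\|^2$ and each $g_u$ is continuous.

Let $E$ be the space of affine mappings $G:\mathbb R^q\to Y$, with a Euclidean norm, and put $E_+:=\{G\in E:G(\mathcal U)\subseteq S\}$. Then $E_+$ is a proper cone, and $G\in\operatorname{int}E_+$ if and only if $G(\mathcal U)\subseteq\operatorname{int}S$. We regard $e$ as a constant element of $E$, and write $g(x)\in E$ for the mapping $u\mapsto g_u(x)$. Define $\lambda\otimes u\in E^*$ by
$$\langle\lambda\otimes u,G\rangle:=\langle\lambda,G(u)\rangle .$$
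This functional is linear in $\lambda$ and affine in $u$, and it may be identified with the matrix $\lambda\,(1,u^{\mathsf T})$.

In the next lemma, (i) is the Lagrange multiplier theorem [14, Section 8.3, Theorem 1] and (ii) is the Fenchel–Bunt theorem [8, Theorem III.1.3.7]. Statement (iii) is the matroid partition theorem [5], applied to $\alpha$ copies of a vector matroid and a uniform matroid of rank $\nu$.

**Lemma 2.1.** (i) *Let $\varphi$ be a real convex function and $g$ an $E_+$-convex mapping on a convex set $\Omega$, with $g(x_0)\in-\operatorname{int}E_+$ for some $x_0\in\Omega$. If $\inf\{\varphi(x):x\in\Omega,\ g(x)\in-E_+\}$ is finite, then it equals $\inf_{x\in\Omega}\{\varphi(x)+\langle T,g(x)\rangle\}$ for some $T\in E_+^\oplus$.*

(ii) *If $Z$ is a compact connected subset of an affine space of dimension $n\ge1$, then each point of $\operatorname{co}Z$ is a convex combination of at most $n$ points of $Z$.*

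(iii) *Let $(b_i)_{i\in J}$ be a finite family of vectors and let $\alpha\ge1$, $\nu\ge0$ be integers. If $|I|\le\alpha\operatorname{rank}(b_i)_{i\in I}+\nu$ for each $I\subseteq J$, then the family splits into $\alpha$ linearly independent subfamilies and at most $\nu$ remaining vectors.*

## 3. Regularity conditions for polynomial multipliers

**Definition 3.1.** Let $K$ be the set of all finite sums $\sum_j\lambda_j\otimes u_j$ with $\lambda_j\in S^\oplus$ and $u_j\in\mathcal U$. Put
$$M_\Lambda:=\operatorname{co}\{\Lambda(u)\otimes u:u\in\mathcal U\},\qquad K_d:=\bigcup_{\Lambda\in\mathcal P_d}M_\Lambda .$$

The convex cone $K$ is generated by the compact set $\{\lambda\otimes u:\lambda\in B,\ u\in\mathcal U\}$, which lies in the hyperplane $\langle\cdot,e\rangle=1$. Hence $K$ is closed, and $K=E_+^\oplus$ by the bipolar theorem. Each $M_\Lambda$ is compact, and $K_d\subseteq K$. Note that

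$$\Lambda\in\mathcal P_d,\quad \Lambda(u_j)=\lambda_j\ \ (1\le j\le k)\quad\Longrightarrow\quad\sum_{j=1}^k\lambda_j\otimes u_j\in M_{k\Lambda}\subseteq K_d.\tag{3.1}$$

All our counterexamples have the form

$$X=C=E,\qquad g_u(x)=x(u),\qquad f=0\ \text{ or }\ f=\tfrac12\|\cdot\|^2.\tag{3.2}$$

Both problems satisfy (SC) with $x_0=-e$, and the second satisfies (BL).

**Proposition 3.2.** (i) *If $K_d=K$, then* (SC) *implies the stable strong Lagrange duality of degree $d$.*

(ii) *If $\operatorname{cl}K_d=K$, then* (SC) *and* (BL) *imply the stable Lagrange duality of degree $d$.*

(iii) *Consider* (3.2) *and let $p\in K\setminus K_d$. Then $v((RP)_p)=0$. If $f=0$, then $v((RLD_d)_p)=-\infty$. If $f=\frac12\|\cdot\|^2$, then $v((RLD_d)_p)=-\frac12\operatorname{dist}(p,K_d)^2$, and no $\Lambda\in\mathcal P_d$ has dual value $0$.*

*Proof.* For $p\in X^*$, define the concave function
$$\Theta_p(T):=\inf_{x\in C}\{f(x)-\langle p,x\rangle+\langle T,g(x)\rangle\},\qquad T\in K.$$
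We have

$$\sup_{u\in\mathcal U}\langle\Lambda(u),g_u(x)\rangle=\max_{T\in M_\Lambda}\langle T,g(x)\rangle.\tag{3.3}$$

So the dual value of $\Lambda$ is at least $\Theta_p(T)$ for each $T\in M_\Lambda$. In (i) and (ii) we may assume that $v((RP)_p)$ is finite. Lemma 2.1(i) then gives $T_0\in K$ with $\Theta_p(T_0)=v((RP)_p)$, which proves (i).

Under (BL), $\Theta_p$ is finite on $K$ and hence continuous on $\operatorname{int}K$. By concavity, its suprema over $K$ and $\operatorname{int}K$ agree. Its supremum over any dense subset of $K$ is therefore $v((RP)_p)$, which proves (ii).

In (iii), $A=-E_+$ and $\langle p,\cdot\rangle\le0$ on $A$, so $v((RP)_p)=0$. The right side of (3.3) is now the support function of $M_\Lambda$. Hence the dual value of $\Lambda$ is $-\delta_{M_\Lambda}(p)$ if $f=0$, and $-\frac12\operatorname{dist}(p,M_\Lambda)^2$ if $f=\frac12\|\cdot\|^2$. Since $M_\Lambda$ is closed and does not contain $p$, the assertions follow. □

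**Remark 3.3.** For (3.2) with $f=0$, we have $g^\Diamond=\delta_{K_0}$ and $\delta_A^*=\delta_K$, so $(CQ)$ reads $K_0=K$. This fails whenever $m\ge2$, because the elements of $K_0$ have rank at most one. The conditions $K_d=K$ and $\operatorname{cl}K_d=K$ are its analogues in degree $d$.

The upper bounds rest on the fact that a shortest representation of an element of $K$ has few scenarios in each affine subspace.

**Lemma 3.4.** *Let $0\ne T=\sum_{j=1}^k\lambda_j\otimes u_j\in K$, with $k$ minimal. Let $\emptyset\ne I\subseteq\{1,\dots,k\}$ and $s:=\dim\operatorname{aff}\{u_j:j\in I\}$. Then $|I|\le s+1$ if $s\le1$, and $|I|\le m(s+1)-1$ if $s\ge2$.*

*Proof.* The partial sum $T_I$ over $I$ has no representation with fewer than $|I|$ terms. If $s\le1$, all $u_j$, $j\in I$, are convex combinations of $s+1$ of them, so $T_I$ can be written with $s+1$ terms. If $s\ge2$, consider
$$Z:=\{\lambda\otimes u:\lambda\in B,\ u\in\operatorname{co}\{u_j:j\in I\}\}.$$
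This set is compact and connected, and it lies in the section of an $m(s+1)$-dimensional subspace by the hyperplane $\langle\cdot,e\rangle=1$. Apply Lemma 2.1(ii) to $T_I/\langle T_I,e\rangle\in\operatorname{co}Z$. □

The lower bounds use elements of $K$ whose representation is essentially unique.

**Definition 3.5.** A *contact system* for $(S,\mathcal U)$ consists of $G\in E_+$ and pairs $(\lambda_j,u_j)\in S^\oplus\times\mathcal U$, $1\le j\le k$, such that:

(a) for $0\ne\lambda\in S^\oplus$ and $u\in\mathcal U$, one has $\langle\lambda,G(u)\rangle=0$ if and only if $(\lambda,u)=(t\lambda_j,u_j)$ for some $j$ and some $t>0$;

(b) the functionals $\lambda_j\otimes u_j$ are linearly independent.

We call $u_1,\dots,u_k$ the *contact points*. By (a), $G(u)\in\operatorname{int}S$ at every other point of $\mathcal U$.

**Lemma 3.6.** *For a contact system, let $T:=\sum_{j=1}^k\lambda_j\otimes u_j$.*

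(i) *If $T\in K_d$, then there is $\Lambda\in\mathcal P_d$ such that each $\Lambda(u_j)$ is a positive multiple of $\lambda_j$.*

(ii) *If $T\in\operatorname{cl}K_d$, then some nonzero real polynomial of degree at most $d+1$ is nonnegative on $\mathcal U$ and vanishes at $u_1,\dots,u_k$.*

*Proof.* We may rescale the $\lambda_j$ to lie in $B$, so that $T=\sum_j\beta_j\lambda_j\otimes u_j$ with all $\beta_j>0$.

(i) Write $T=\sum_i\mu_i\Lambda(v_i)\otimes v_i$ with $\Lambda\in\mathcal P_d$, $v_i\in\mathcal U$ and $\mu_i>0$. Since $\langle T,G\rangle=0$, each pair $(\Lambda(v_i),v_i)$ with $\Lambda(v_i)\ne0$ has the form $(t\lambda_j,u_j)$, by (a). By (b), every $j$ occurs.

(ii) Let $T_n\in M_{\Lambda_n}$ with $\Lambda_n\in\mathcal P_d$ and $T_n\to T$. Then $T_n=\int\lambda\otimes u\,d\nu_n$ for a finitely supported positive measure $\nu_n$ on $B\times\mathcal U$ such that $\Lambda_n(u)$ is a positive multiple of $\lambda$ at each point $(\lambda,u)$ of its support. The masses $\langle T_n,e\rangle$ are bounded. Along a subsequence, $\nu_n$ therefore converges weakly to a measure $\nu$ representing $T$.

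By (a), $\nu$ is carried by the points $(\lambda_j,u_j)$, and by (b) it gives them the masses $\beta_j>0$. Hence each $(\lambda_j,u_j)$ is a limit of points of the supports of the $\nu_n$.

Along a further subsequence, $\Lambda_n/\max_{\mathcal U}\|\Lambda_n\|$ converges uniformly on $\mathcal U$ to some nonzero $\Lambda\in\mathcal P_d$. It follows that $\Lambda(u_j)\in\mathbb R_+\lambda_j$ for each $j$. The polynomial $\psi:=\langle\Lambda(\cdot),G(\cdot)\rangle$ is nonnegative on $\mathcal U$ and vanishes at the contact points. It is positive at every other point of $\mathcal U$ where $\Lambda\ne0$, so $\psi\ne0$. □

Next we show that the bound $3m-1$ of Lemma 3.4 for a plane is attained by arbitrary points on or near a circle. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.7.** *Let $m\ge3$ and $k=3m-1$, and let $z_1,\dots,z_N$, $N\ge k$, be distinct points of the unit circle. There is $\eta>0$ with the following property. If $|u_j-z_j|\le\eta$ for $1\le j\le N$ and $\mathcal U=\operatorname{co}\{u_1,\dots,u_N\}$, then $u_1,\dots,u_k$ are the contact points of a contact system for $(S,\mathcal U)$, for some proper polyhedral cone $S\subseteq\mathbb R^m$.*

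*Proof.* For $j\le k$, put $\tau_j:=\tau>0$ if $j\in\{6,7,8\}$ and $\tau_j:=0$ otherwise, and define
$$n_j:=(1+\mathrm i\tau_j)z_j,\qquad L_j(u):=\operatorname{Re}\big(\overline{n_j}\,(u_j-u)\big).$$
Split $\{9,\dots,k\}$ into $m-3$ triples. Let $w_j$ be the $t$-th unit vector of $\mathbb R^{m-3}$ if $j$ is in the $t$-th triple, and let $w_j:=0$ for $j\le8$. Identifying the affine function $L_j$ with its three coefficients, put
$$\lambda_j:=(L_j,w_j)\in\mathbb R^m,\qquad G(u):=(1,u,0)\in\mathbb R\times\mathbb R^2\times\mathbb R^{m-3}.$$
Thus $\langle\lambda_j,G(u)\rangle=L_j(u)$.

First let $u_j=z_j$ for all $j$. Fix $\tau$ so small that

$$L_j(u_l)>0\qquad(j\le k,\ l\le N,\ l\ne j).\tag{3.4}$$

Suppose that $\sum_ja_j\lambda_j\otimes z_j=0$ with real $a_j$. Three distinct points of a circle are affinely independent, so the last $m-3$ rows give $a_j=0$ for $j\ge9$. Since $L_j(u)=1-\operatorname{Re}(\overline{n_j}u)$, the first three rows give

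$$\sum_{j\le8}a_j\phi(z_j)=0\quad\text{and}\quad\sum_{j\le8}a_j(1+\mathrm i\tau_j)z_j\,\phi(z_j)=0\qquad\text{for }\phi(z)=1,\ z,\ \bar z.\tag{3.5}$$

Compare the second equation for $\phi=\bar z,\,1$ with the first for $\phi=1,\,z$. This yields $\sum_ja_j\tau_j=0$ and $\sum_ja_j\tau_jz_j=0$, so $a_6=a_7=a_8=0$. Now (3.5) and complex conjugation give $\sum_{j\le5}a_jz_j^{\,l}=0$ for $-2\le l\le2$. This Vandermonde system forces $a_1=\dots=a_5=0$, and (b) follows.

Both (b) and (3.4) persist when the $u_j$ move slightly, which determines $\eta$. Put
$$S:=\{y\in\mathbb R^m:\langle\lambda_j,y\rangle\ge0\text{ for }j\le k\},$$
so that $S^\oplus$ is generated by the $\lambda_j$. By (3.4), $L_j$ is positive on $\mathcal U\setminus\{u_j\}$. This gives $G\in E_+$, property (a), and $\operatorname{int}S\ne\emptyset$. Finally, (b) and $k>3(m-1)$ show that the $\lambda_j$ span $\mathbb R^m$, so $S$ is pointed. □

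## 4. Stable Lagrange dualities with polynomial multipliers

We begin with the case in which only (SC) is assumed. The use of a matroid partition to separate a point from the others by a product of affine functions is taken from Nagel and Trok [16, Theorem 4.6].

**Theorem 4.1.** *Let $m\ge3$.*

(i) *Under* (SC), *the stable strong Lagrange duality of degree $3m-1$ holds. It holds in degree $3m-2$ if $m$ is even or if every face of $\mathcal U$ is exposed, in particular if $\mathcal U$ is a polytope or an ellipsoid.*

(ii) *Let $\mathcal U$ be the regular $(6m-2)$-gon. There is a proper polyhedral cone $S\subseteq\mathbb R^m$ with $K_{3m-3}\ne K$. Consequently, the robust linear program* (3.2) *with $f=0$, which has $3m$ variables and satisfies* (SC), *has $v((RP)_p)=0$ and $v((RLD_{3m-3})_p)=-\infty$ for some $p$.*

*Proof.* (i) By Proposition 3.2(i), it suffices to show that $K_d=K$ for the stated $d$. Let $0\ne T\in K$ and let $k$ be the least length of a representation $T=\sum_{j=1}^k\lambda_j\otimes u_j$. The representations of length $k$ form a compact set, since $\sum_j\langle\lambda_j,e\rangle=\langle T,e\rangle$. Choose one that maximizes

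$$\sum_{j=1}^k\langle\lambda_j,e\rangle\|u_j\|^2.\tag{4.1}$$

The $\lambda_j$ are nonzero and the $u_j$ are distinct. Let $F_i$ be the smallest face of $\mathcal U$ containing $u_i$. We claim that

$$u_j\notin F_i\qquad(i\ne j).\tag{4.2}$$

Otherwise, as $u_i$ is in the relative interior of $F_i$, we could write $u_i=(1-t)u'+tu_j$ with $u'\in\mathcal U$ and $0<t<1$. Replacing $(\lambda_i,u_i)$ and $(\lambda_j,u_j)$ by $((1-t)\lambda_i,u')$ and $(\lambda_j+t\lambda_i,u_j)$ would preserve $T$ and, by strict convexity, increase (4.1).

Write $3m-2=2\alpha+\nu$ with $\nu\in\{0,1\}$. Then $\alpha\ge m$, and $\nu=0$ if $m$ is even. Fix $j$ and put $b_i:=u_i-u_j$ for $i\ne j$. Let $I$ be a set of such indices and $s:=\operatorname{rank}(b_i)_{i\in I}$. Lemma 3.4, applied to $I\cup\{j\}$, gives $|I|\le s$ if $s\le1$. If $s\ge2$, it gives
$$|I|\le m(s+1)-2=2\alpha+\nu+m(s-2)\le\alpha s+\nu.$$
By Lemma 2.1(iii), the indices $i\ne j$ split into sets $I_1,\dots,I_\alpha$, each indexing independent vectors, and at most $\nu$ remaining indices. By independence, there are affine functions $h_t$ with $h_t(u_j)=1$ and $h_t(u_i)=0$ for $i\in I_t$.

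If no index remains, put $P_j:=h_1^2\cdots h_\alpha^2$. If an index $i$ remains, multiply this product by $h^2$, where $h$ is affine, $h(u_j)=1$ and $h(u_i)=0$. When $F_i$ is exposed, (4.2) allows us to take $h\ge0$ on $\mathcal U$, and we multiply by $h$ instead.

In each case $P_j\ge0$ on $\mathcal U$, $P_j(u_i)=\delta_{ij}$ and $\deg P_j\le d$. Applying (3.1) to $\Lambda:=\sum_jP_j\lambda_j$ gives $T\in K_d$.

(ii) Let $k=3m-1$. Let $u_1,\dots,u_k$ be the $k$-th roots of unity and $v_1,\dots,v_k$ the other $2k$-th roots of unity. These are the vertices of $\mathcal U$. Lemma 3.7 gives a cone $S$ and a contact system with contact points $u_1,\dots,u_k$.

A polynomial $P$ of degree less than $k$ restricts on the unit circle to a trigonometric polynomial of degree less than $k$. Hence

$$\sum_{j=1}^kP(u_j)=\sum_{j=1}^kP(v_j).\tag{4.3}$$

Suppose that $K_{k-2}=K$, and take $\Lambda\in\mathcal P_{k-2}$ from Lemma 3.6(i). The polynomial $\langle\Lambda(\cdot),G(\cdot)\rangle$ is nonnegative on $\mathcal U$ and vanishes at all $u_j$, so by (4.3) it vanishes at all $v_j$. As $G(v_j)\in\operatorname{int}S$, we obtain $\Lambda(v_j)=0$ for all $j$. But then, for $P=\langle\Lambda(\cdot),e\rangle$, the left side of (4.3) is positive and the right side is zero. Thus $K_{3m-3}\ne K$, and Proposition 3.2(iii) completes the proof. □

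Under (BL), a zero gap requires only that $K_d$ be dense in $K$, so the scenarios may be moved into general position. The lower bound must then survive such a move, and the following lemma supplies a suitable configuration. Its checkerboard pattern is suggested by the cubature nodes of Morrow and Patterson [15]. We compress the pattern towards a circle to put it in convex position.

**Lemma 4.2.** *Let $b\ge1$ and $k\ge(b+1)(b+4)/2$ be integers. There are distinct points $z_1,\dots,z_N$ of the unit circle, $N\ge k$, and real numbers $y_1,\dots,y_N$ such that the following holds for all small $\varepsilon>0$, with $u_j:=\sqrt{1+\varepsilon y_j}\,z_j$. A real polynomial of degree at most $2b+1$ that vanishes at $u_1,\dots,u_k$ and is nonnegative at $u_{k+1},\dots,u_N$ is zero.*

*Proof.* Put $D:=2b+1$. Let $V$ be the real vector space, with any norm, of tuples $a=(a_0,\dots,a_D)$ of complex polynomials in one variable such that $\deg a_l\le(D-l)/2$ and $a_0$ is real. The real polynomials of degree at most $D$ on the plane are the functions $\operatorname{Re}\sum_la_l(|z|^2)z^l$ with $a\in V$. For $\varepsilon>0$, substitute $z=\sqrt{1+\varepsilon y}\,\mathrm e^{\mathrm i\theta}$ and expand each $a_l(1+\varepsilon y)$ in powers of $y$. These polynomials then become exactly the functions
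$$\Psi_{a,\varepsilon}(\theta,y):=\operatorname{Re}\sum_{l=0}^Da_l(y)(1+\varepsilon y)^{l/2}\mathrm e^{\mathrm il\theta},\qquad a\in V.$$
For $\varepsilon=0$ this formula defines a function on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, which is zero only if $a=0$.

Put $n:=b+1$, $\rho:=\lfloor b/2\rfloor+2$ and
$$\Gamma:=\{(\theta,y):y\in\{1,\dots,\rho\},\ \mathrm e^{\mathrm in\theta}=(-1)^y\}.$$
Then $|\Gamma|=n\rho\le k$. We claim that $a=0$ whenever $\Psi_{a,0}$ is nonnegative on the cylinder and vanishes on $\Gamma$.

Indeed, $a_0\ge0$ on $\mathbb R$, since $a_0$ is the mean of $\Psi_{a,0}$ over $\theta$. As $2n>D$, averaging over the $n$ points of $\Gamma$ at height $y$ gives
$$a_0(y)+(-1)^y\operatorname{Re}a_n(y)=0\qquad(y=1,\dots,\rho).$$
Since $\deg a_n\le\rho-2$, the difference of order $\rho-1$ of $a_n$ vanishes. Therefore
$$\sum_{y=1}^\rho\binom{\rho-1}{y-1}a_0(y)=0.$$
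So the nonnegative polynomial $a_0$ has $\rho$ zeros, each at least double. As $2\rho>b\ge\deg a_0$, we get $a_0=0$. Then $\Psi_{a,0}$ is nonnegative with zero mean on each circle, so it vanishes. This proves the claim.

Add arbitrary points to $\Gamma$ so that $|\Gamma|=k$. The unit vectors $a\in V$ for which $\Psi_{a,0}$ vanishes on $\Gamma$ form a compact set, and for each of them $\Psi_{a,0}$ is negative somewhere. Hence there is a finite subset $W$ of the cylinder such that, for $\varepsilon=0$,

$$\sum_{\gamma\in\Gamma}|\Psi_{a,\varepsilon}(\gamma)|+\sum_{w\in W}\max\{-\Psi_{a,\varepsilon}(w),0\}>0\qquad\text{whenever }\|a\|=1.\tag{4.4}$$

By compactness of the unit sphere of $V$, (4.4) persists under small changes of $\varepsilon$ and of the points. Move the points so that all their angles are distinct. List them as $(\theta_j,y_j)$, those of $\Gamma$ first, and put $z_j:=\mathrm e^{\mathrm i\theta_j}$. □

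Let $\kappa=\kappa(m)$ be the least positive integer with $(\kappa+1)(\kappa+2)\ge6m-2$. For $m\ge3$ we have $\kappa\ge3$ and

$$\sqrt{24m-7}-3\le2\kappa<\sqrt{24m-7}-1.\tag{4.5}$$

**Theorem 4.3.** *Let $m\ge3$.*

(i) *Under* (SC) *and* (BL), *the stable Lagrange duality of degree $2\kappa$ holds.*

(ii) *There are a proper polyhedral cone $S\subseteq\mathbb R^m$ and a polygon $\mathcal U$ such that the stable Lagrange duality of degree $2\kappa-4$ fails for the best approximation problem* (3.2) *with $f=\frac12\|\cdot\|^2$.*

*Proof.* (i) Let $T=\sum_{j=1}^k\lambda_j\otimes u_j$ be a shortest representation of a nonzero $T\in K$. Let $L$ be the affine hull of the $u_j$ and $s:=\dim L$. We claim that $k\le\binom{\kappa+s}{s}$. For $s\le2$ this follows from Lemma 3.4 and the definition of $\kappa$. For $s\ge3$,
$$\binom{\kappa+s}{s}-\binom{\kappa+s-1}{s-1}=\binom{\kappa+s-1}{s}\ge\binom{\kappa+2}{3}=\frac\kappa3\binom{\kappa+2}{2}\ge m.$$
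Induction and Lemma 3.4 then give $\binom{\kappa+s}{s}\ge m(s+1)-1\ge k$.

Thus the polynomials of degree at most $\kappa$ on $L$ form a space of dimension at least $k$. The $k$-tuples of points at which they can take arbitrary values form the complement of a proper algebraic subset of $L^k$. Since $\operatorname{co}\{u_1,\dots,u_k\}$ is the closure of its interior in $L$, we can choose such a tuple $(u_j')$ in $\mathcal U^k$ arbitrarily close to $(u_j)$.

Take polynomials $Q_j$ on $\mathbb R^q$ of degree at most $\kappa$ with $Q_j(u_i')=\delta_{ij}$. By (3.1) with $\Lambda=\sum_jQ_j^2\lambda_j$, we have $\sum_j\lambda_j\otimes u_j'\in K_{2\kappa}$. Hence $\operatorname{cl}K_{2\kappa}=K$, and Proposition 3.2(ii) applies.

(ii) Put $b:=\kappa-2$ and $k:=3m-1$. By the minimality of $\kappa$,
$$(b+1)(b+4)=(\kappa-1)(\kappa+2)<\kappa(\kappa+1)<2k.$$
Take the points $z_j$ from Lemma 4.2, then $\eta$ from Lemma 3.7, and then $\varepsilon>0$ so small that Lemma 4.2 applies and $|u_j-z_j|\le\eta$ for all $j$. We obtain a contact system on $\mathcal U=\operatorname{co}\{u_1,\dots,u_N\}$ with contact points $u_1,\dots,u_k$. Lemmas 3.6(ii) and 4.2 show that $p:=\sum_{j\le k}\lambda_j\otimes u_j$ is not in $\operatorname{cl}K_{2b}$. By Proposition 3.2(iii),
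$$v((RLD_{2\kappa-4})_p)<0=v((RP)_p).\qquad\square$$

The next corollary measures the difference between the zero gap studied in [6] and the strong duality studied in [13].

**Corollary 4.4.** *For each $m\ge3$ there is a best approximation problem in $\mathbb R^{3m}$, with a polyhedral cone in $\mathbb R^m$, a polygonal uncertainty set and a Slater point, that has the following properties. The stable Lagrange duality of degree $d$ holds for all $d\ge\sqrt{24m}$, whereas the stable strong Lagrange duality of degree $d$ holds if and only if $d\ge3m-2$.*

*Proof.* Take $(S,\mathcal U)$ from Theorem 4.1(ii) and $f=\frac12\|\cdot\|^2$ in (3.2). The first assertion follows from Theorem 4.3(i) and (4.5). The second follows from Theorem 4.1(i) and Proposition 3.2(iii). □

**Remark 4.5.** (a) Theorem 4.1 determines the least sufficient degree exactly for even $m$, and for every $m\ge3$ over polytopes. For odd $m$ and sets $\mathcal U$ with nonexposed faces, we have not decided between $3m-2$ and $3m-1$. Theorem 4.3 places the least sufficient degree under (BL) between $2\kappa-3$ and $2\kappa$.

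(b) For the zero gap conclusions of Theorems 4.1(i) and 4.3(i), (SC) is used only to ensure that $\sup_K\Theta_p=v((RP)_p)$. This equality also follows from $(CQ)$ with $g^\Diamond$ replaced by its convex hull $\operatorname{co}g^\Diamond$. Indeed, for a convex combination $x^*=\sum_j\mu_jx_j^*$, the Young–Fenchel inequality gives
$$\Theta_p\Big(\sum_j\mu_j\lambda_j\otimes u_j\Big)\ge-(f+\delta_C)^*(p-x^*)-\sum_j\mu_j(\lambda_jg_{u_j})^*(x_j^*).$$
Hence $\sup_K\Theta_p\ge-\big((f+\delta_C)^*\Box\operatorname{co}g^\Diamond\big)(p)$, and the modified condition says that the right side is $v((RP)_p)$. In this sense, polynomial multipliers remove the convexity requirement contained in $(CQ)$.

Our last result concerns linear matrix inequalities, for which the degree under (BL) can be found exactly. The barrier argument in (i) is of the kind used to produce rational densities in moment problems (cf. [7]). The property of adjugates used in (ii) goes back to the theory of symmetric determinantal curves (cf. [4]), and we include a proof.

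**Theorem 4.6.** *Let $r\ge2$.*

(i) *Suppose that a homogeneous polynomial $h$ of degree $r$ is positive on $\operatorname{int}S$, vanishes on the boundary of $S$, and satisfies $\nabla h(\operatorname{int}S)\subseteq S^\oplus$. Then* (SC) *and* (BL) *imply the stable Lagrange duality of degree $r-1$. This applies with $h=\det$ to the cone $\mathbb S^r_+$ of real symmetric positive semidefinite matrices of order $r$, and with $r=2$ to every second-order cone.*

(ii) *For $S=\mathbb S^r_+$, there is a polygon $\mathcal U$ such that the stable Lagrange duality of degree $r-2$ fails for* (3.2) *with $f=\frac12\|\cdot\|^2$.*

*Proof.* (i) By Proposition 3.2(ii), it suffices to show that $\operatorname{int}K\subseteq K_{r-1}$. Let $T\in\operatorname{int}K$, so that $\langle T,G\rangle\ge\gamma\|G\|$ on $E_+$ for some $\gamma>0$. Define
$$\Phi(G):=\langle T,G\rangle+\int_{\mathcal U}h(G(u))^{-q}\,du,\qquad G\in\operatorname{int}E_+.$$
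If $G_*$ is a boundary point of $E_+$, then $h(G_*(u_*))=0$ for some $u_*\in\mathcal U$. So $0\le h(G_*(u))\le c\|u-u_*\|$ on $\mathcal U$ for some $c>0$. The convex body $\mathcal U$ contains a truncated solid cone with vertex $u_*$, and hence $\int_{\mathcal U}\|u-u_*\|^{-q}du=\infty$. By Fatou's lemma, $\Phi(G)\to\infty$ as $G\to G_*$.

Thus $\Phi$ has compact sublevel sets and attains its minimum at some $G\in\operatorname{int}E_+$. Differentiation at this point gives
$$T=q\int_{\mathcal U}h(G(u))^{-q-1}\,\Lambda(u)\otimes u\,du,\qquad\text{where }\Lambda:=\nabla h\circ G\in\mathcal P_{r-1}.$$
Since $M_\Lambda$ is compact and convex, $T\in tM_\Lambda=M_{t\Lambda}$ for some $t>0$.

(ii) Let $\Pi$ be the space of real polynomials of degree at most $r-1$ on $\mathbb R^2$. Its dimension is $k:=r(r+1)/2$. Call an affine mapping $G$ from $\mathbb R^2$ to the symmetric matrices *good* if the $k$ entries of $\operatorname{adj}G(u)$ on and above the diagonal form a basis of $\Pi$. This means that a certain polynomial in the coefficients of $G$ is nonzero, so good mappings are dense once one exists.

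To find one, write $u=(y,z)$ and $\omega=yz$. Let $R(u)$ be the tridiagonal matrix of order $r$ with $1$ on the diagonal, $y$ above it and $z$ below it. Reversing the order of its rows gives a symmetric matrix. Up to signs, the entries of the adjugate of either matrix are
$$y^sD_aD_b\quad\text{and}\quad z^sD_aD_b\qquad(a,b,s\ge0,\ \ a+b+s=r-1),$$
where $D_0=D_1=1$ and $D_{n+1}=D_n-\omega D_{n-1}$. Each $D_n$ is a polynomial in $\omega$ of degree at most $n/2$ with constant term $1$. The identity $D_aD_b=D_{a+b}+\omega D_{a-1}D_{b-1}$ for $a,b\ge1$ gives
$$D_aD_{n-a}=\sum_{t=0}^a\omega^tD_{n-2t}\qquad(0\le a\le n/2).$$
The lowest term of $\omega^tD_{n-2t}$ is $\omega^t$, so these products span the polynomials in $\omega$ of degree at most $n/2$. Taking $n=r-1-s$, we see that the span of the entries contains all $y^s\omega^t$ and $z^s\omega^t$ with $s+2t\le r-1$. It is therefore $\Pi$.

Now let $a_1,\dots,a_r\in\mathbb R^2$ be the $r$-th roots of unity and
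$$G_0(u):=\operatorname{diag}\big(1-\langle a_1,u\rangle,\dots,1-\langle a_r,u\rangle\big).$$
The set where $G_0(u)$ is positive semidefinite of rank $r-1$ contains open segments of $r$ distinct lines. No nonzero element of $\Pi$ vanishes on this set, so it contains points $u_1^0,\dots,u_k^0$ at which evaluation is an isomorphism $\Pi\to\mathbb R^k$. For $t$ near $1$, the least eigenvalue of $G_0(tu_j^0)$ is simple and equals $1-t$. Hence, for a good $G$ close enough to $G_0$, there are points $u_j$ close to $u_j^0$ such that each $G(u_j)$ is positive semidefinite of rank $r-1$ and evaluation at $u_1,\dots,u_k$ is still an isomorphism.

Put $\lambda_j:=\operatorname{adj}G(u_j)$ and $\mathcal U:=\operatorname{co}\{u_1,\dots,u_k\}$. The $u_j$ are not collinear, because $\Pi$ contains the affine functions. Each $\lambda_j$ is positive semidefinite of rank one, with range $\ker G(u_j)$. Since $G$ is good, the $\lambda_j$ are linearly independent, which gives (b) of Definition 3.5.

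Suppose that $0\ne\lambda\in\mathbb S^r_+$ and $\langle\lambda,G(u)\rangle=0$ at a convex combination $u=\sum_j\mu_ju_j$. Then $\lambda$ is a positive multiple of $\lambda_j$ whenever $\mu_j>0$. By independence there is only one such $j$, which gives (a).

No nonzero element of $\Pi$ vanishes at all contact points. Lemma 3.6(ii) therefore shows that $\operatorname{cl}K_{r-2}\ne K$, and Proposition 3.2(iii) completes the proof. □
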